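# Mining the Exact ROC Front of Interval Patterns in Near-Linear Smoothed Time in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding the interval pattern that best separates two classes of $n$ objects with $p$ numerical attributes takes time $n^{\Theta(p)}$ in the worst case, under standard complexity assumptions. We show that measurement noise removes the dependence of this exponent on $p$. Fix $p$, take any labeled dataset in $[0,1]^p$, and add independent Gaussian noise of standard deviation $\sigma\le 1$ to every attribute value. Our algorithm has three properties. (i) It returns the exact ROC front of the dataset it receives, hence an optimal pattern for every discriminant quality measure at once. (ii) It is deterministic and correct on every input, because it checks each of its pruning bounds on the data. (iii) On the perturbed dataset it performs $n\,\sigma^{-4p}(\log n)^{O(p^2)}$ real arithmetic operations in expectation. Under the randomized Exponential Time Hypothesis, the exponent of $1/\sigma$ in such a bound cannot be $o(p)$.

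**Keywords:** Subgroup discovery, Smoothed analysis, Discretization, ROC front

## 1 Introduction

We study the cost of finding a provably best subgroup in numerical data. A subgroup is described by an interval pattern, that is, an axis-parallel box. It is good when it covers many positive objects and few negative ones. Exhaustive miners [15,16] may visit about $n^{2p}$ patterns. For a single additive measure, geometric algorithms reduce the cost to $O(n^p)$ when $p\ge2$ [9,3], and conditional lower bounds show that the exponent has to grow linearly with $p$ [12,2]. Approximation algorithms [1,17] give up exactness, and Monte Carlo tree search [7] does not bound its error when it is interrupted. Belfodil, Belfodil and Kaytoue [5] introduced `RefineAndMine`, which mines ever finer discretizations and bounds the quality that remains to be gained. In their experiments this bound often proves optimality well before an exhaustive search ends. They give no bound on the time at which this happens, and the lower bounds exclude a good one in the worst case. This leaves open whether refinement can certify the optimum quickly on all data that are not specified with adversarial precision.

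We answer this question in the smoothed model of Spielman and Teng [20], with a new algorithm called `RefineAndCertify`. An adversary chooses the labels and the attribute values in $[0,1]^p$, and the values then receive Gaussian noise. For fixed $p$ and noise level $\sigma=n^{-o(1)}$, the algorithm finds the whole ROC front of the noisy dataset, exactly, in expected time $n^{1+o(1)}$. Nothing is assumed about the class balance, the strength of the signal, or the size or uniqueness of the best patterns.

Two ideas drive the result. First, when a bound of a pattern is known up to a slab of $k$ objects, the guarantee of [5] allows for an error of order $k$. We subtract a fitted polynomial from the class counts and certify an error of about $\sqrt k$. Second, we prove that only polylogarithmically many cells of the discretization come that close to the optimum, however the expected counts are shaped.

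Refining discretizations under a guarantee comes from [5], and cutting only at class boundaries comes from [11]. The closest probabilistic work is that of Grill, Valko and Munos [14]. They approximate the maximum of a one-dimensional Brownian motion, without drift, using polylogarithmically many evaluations. The principle that noise isolates optima is central in Beier and Vöcking [4]. Smoothed bounds on Pareto sets [18] concern their size, whereas our front is always small and the difficulty is to find it. We also use multiscale families of boxes [21], dyadic range decompositions [6], and local polynomial expansions of Gaussians [13].

Sec. 2 fixes the definitions and Sec. 3 describes the algorithm. Sec. 4 states its guarantees and the lower bound, and Sec. 5 discusses the limits of the result. All proofs are in Appendix A.

## 2 Preliminaries

**Input.** A dataset consists of $n$ objects. Each object $g$ has a label, positive or negative, and a vector $u_g\in\mathbb R^p$. Both classes are non-empty.

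**Interval patterns and the ROC front.** A pattern $d$ is a box $\prod_i[\alpha_i,\beta_i]$ or the empty set. Its *extent* is the set of objects it covers, of which $pos(d)$ are positive and $neg(d)$ are negative. A pattern $d'$ *dominates* $d$ if $pos(d')\ge pos(d)$ and $neg(d')\le neg(d)$. It does so *strictly* if the two pairs of counts differ. The *ROC front* is the set of pairs $(pos(d),neg(d))$ of patterns that are not strictly dominated. Computing it means returning one pattern for each such pair.

**Quality measures.** A measure is a function of the true positive rate and the false positive rate. Following [5], it is *discriminant* if it is non-decreasing in the first and non-increasing in the second. Every discriminant measure attains its maximum on the front.

**Perturbed datasets.** Let $0<\sigma\le1$. A dataset is *$\sigma$-perturbed* if $u_g=u_g^0+\sigma Z_g$. The labels and the points $u_g^0\in[0,1]^p$ are arbitrary and fixed in advance, and the $Z_g$ are independent standard Gaussian vectors. The algorithm sees only the labels and the $u_g$, and it must compute the front of this observed dataset.

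**Conventions.** Time counts arithmetic operations and comparisons on real numbers. The number $p$ is fixed, and $n$ is large enough in terms of $p$. We put $q=2p$ and $L=\lceil\ln^2 n\rceil$. The notation $\tilde O$ hides a factor $(\log n)^{O(p)}$. Constant factors may depend on $p$, but the constants in the exponents $O(p)$ and $O(p^2)$ do not. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$.

## 3 Interval Pattern Mining by Local Refinement

**Windows.** We first divide the pattern space into regions in which no box is thin compared with the range of its bounds. Let $0<\eta\le1$ be a parameter. Let $\Delta$ be the minimum of $1$ and all non-zero differences between two values of the same attribute.

A *frame* is given by a length $\ell\in\{\eta,\eta/2,\eta/4,\dots\}$ and integers $i,j$ with $j-i\ge4$. If $\ell<\eta$, we also require $j-i\le7$. Its two *sides* are
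$$[(i-1)\ell,(i+2)\ell]\qquad\text{and}\qquad[(j-1)\ell,(j+2)\ell].$$
Its *core* is the interval between the sides, which has length at least $\ell$. Its *hull* is the union of the sides and the core. We use only frames with $\ell\ge\min(\eta,\Delta/8)$ whose hull stays within distance $3$ of the range of the data.

A *window* is a choice of one frame per attribute, and its hull is the product of their hulls. Its patterns are those that have each $\alpha_i$ in the left side and each $\beta_i$ in the right side. We parametrize each of the $q$ sides linearly by $[0,1]$, with $0$ next to the core, and call it an *axis*. A pattern of the window is then a point $x\in[0,1]^q$. The *middle* of the window is $[1/3,2/3]^q$.

**Proposition 1.** Every non-empty extent is the extent of a pattern in the middle of some window.

**Slabs and tubes.** Fix a window with $m$ objects in its hull. Give each of them a vector $z\in[0,1]^q$, where $z_c$ is its parameter on side $c$ if its value lies in that side, and $0$ otherwise. Pattern $x$ covers the object exactly when $z\le x$. Let $N^+(x)$ and $N^-(x)$ be the numbers of positives and negatives that $x$ covers.

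For an axis $c$ and an interval $I=[\theta',\theta]\subseteq[0,1]$, the *slab* of $(c,I)$ consists of the objects with $\theta'<z_c\le\theta$. Its *tube* consists of those among them whose other coordinates are all $0$. Whether a tube object is covered depends on $x_c$ alone.

**Discarding windows.** The *exchange test* tries all axes $c\ne c'$ and all powers of two $\delta,\delta'\in[1/n,1/4]$. It succeeds if, for one such choice, both of the following hold:

- every tube of length $\delta$ on $c$ has more positives than every slab of length $\delta'$ on $c'$;
- every tube of length $\delta'$ on $c'$ has more negatives than every slab of length $\delta$ on $c$.

In that case, raising $x_c$ by $\delta$ and lowering $x_{c'}$ by $\delta'$ turns any pattern of the middle into one that strictly dominates it. The window can then be skipped. The test takes time $\tilde O(m)$ by sorting and sweeping.

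**Relevant values.** Suppose the slab of $(c,I)$ has no more positives than negatives. The *relevant values* of $(c,I)$ are then $\theta'$ and the coordinates $z_c$ of its positives. Otherwise they are $\theta$ and, for each negative of the slab, the predecessor of its $z_c$ among $\theta'$ and the $c$-th coordinates of the slab. Their number is at most one plus the size of the smaller class in the slab.

Any $x_c\in I$ can be replaced by a relevant value without lowering $N^+$ or raising $N^-$. In the first case, take the largest relevant value not above $x_c$. In the second, take the value attached to the first negative beyond $x_c$, or $\theta$ if there is none.

**A chain of discretizations.** Let $m_c^\pm$ be the class counts in the slab of $(c,[0,1])$. Axis $c$ is *dense* if both counts are at least $L^2$, and *sparse* otherwise. Choose any dense axis $c_0$ and define the weights
$$w^\pm=\Big\lceil\sqrt{m_{c_0}^\pm/\min(m_{c_0}^+,m_{c_0}^-)}\,\Big\rceil .$$
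One of them equals $1$. They put the fluctuations of the two classes on a common scale. For each dense axis, let $M_c$ be the least power of two that is at least $m_c^+/(w^+)^2+m_c^-/(w^-)^2$. Put $K=\max_cM_c$. If no axis is dense, put $w^\pm=K=1$.

At *level* $k\in\{K,K/2,\dots,1\}$, a dense axis is cut into $J_c=\max(1,M_c/k)$ equal closed intervals. A *cell* of level $k$ takes one of these intervals on each dense axis, and one relevant value of $(c,[0,1])$ on each sparse axis. A cell splits into at most $2^q$ cells of the next level. The *relevant points* of a cell are those that take, on each dense axis, a relevant value of the cell's interval.

**Bounding the error inside a cell.** For a function on $[0,1]$, let $\Pi$ be its least-squares approximation by a polynomial of degree at most $L$ on the grid $\{j/(2L^2):0\le j\le 2L^2\}$. For a function on $[0,1]^q$, apply $\Pi$ in each variable. Put
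$$P^\pm=\Pi N^\pm,\qquad H^\pm=N^\pm-P^\pm .$$
The next proposition bounds such residuals over all patterns without enumerating the patterns. We write $\|\cdot\|_Q$ for the supremum norm on $Q$.

**Proposition 2.** Take $s\le n$ points $z\in\mathbb R^q$, a closed box $Q$, and a polynomial $P$ of degree at most $L$ in each variable. Let $H(x)=\#\{z:z\le x\}-P(x)$. In time $\tilde O(s+1)$ one can compute a number between $\|H\|_Q$ and $\tilde O(1)\,\|H\|_Q$.

Write $x[c\leftarrow\theta']$ for $x$ with its $c$-th coordinate replaced by $\theta'$. Let $I=[\theta',\theta]$ be an interval of level $k$ on a dense axis $c$. On $\{x:x_c\in I\}$, the function
$$H^\pm(x)-H^\pm(x[c\leftarrow\theta'])\tag{1}$$
has the form of Proposition 2 and involves only the objects of the slab. Compute its bound and divide it by $w^\pm$. Let $r_k$ be one plus $q$ times the largest result over both classes and all intervals of level $k$. If no axis is dense, put $r_1=1$.

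**Tracing the front.** For integers $a,b$, define the score
$$D_{a,b}(x)=\min\Big(\frac{N^+(x)-a}{w^+},\ \frac{b-N^-(x)}{w^-}\Big).$$
It is non-negative exactly when $x$ covers at least $a$ positives and at most $b$ negatives. For a cell $Q$ with lower corner $l$, replace $N^\pm(x)$ in this formula by $P^\pm(x)+H^\pm(l)$. Let $est(Q)$ be the maximum of the resulting function over $Q$, rounded down to an integer.

**Algorithm 1:** `RefineAndCertify`$(\eta)$

```
 1  S ← {empty pattern}
 2  for each window with m ≥ 1 objects in its hull, by decreasing m do
 3      if the exchange test succeeds then skip the window
 4      compute the weights, the relevant values, P⁺, P⁻ and all r_k
 5      a ← 1; b ← 0
 6      while a ≤ m and b ≤ m do
 7          x ← Maximize(a, b)
 8          if D_{a,b}(x) ≥ 0 then { add x to S; a ← a + 1 } else b ← b + 1
 9  return the patterns of S that are not strictly dominated within S

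10  function Maximize(a, b)
11      C ← all cells of level K
12      for k = K, K/2, ..., 1 do
13          keep the cells Q of C with est(Q) ≥ (largest est in C) − 2 r_k
14          if k > 1 then split each cell of C into cells of level k/2
15      return the best relevant point of the cells of C
```

The complete algorithm has no parameter. It interleaves one run of Algorithm 1 for each power of two $\eta\in[n^{-3},1]$ with an $O(n^{2p+1})$ exhaustive search, and stops as soon as one of them finishes.

## 4 Interval Pattern Mining with Smoothed Guarantees

### 4.1 Correctness on every dataset

**Theorem 1.** *For every dataset and every $\eta\in(0,1]$, Algorithm 1 computes the ROC front. If it is interrupted while treating a window with $m$ objects, then every pattern that covers more than $m$ positives is already dominated by a member of $S$.*

### 4.2 Bounding the number of surviving cells

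In this subsection the dataset is $\sigma$-perturbed, and
$$\sigma\ge 1/n,\qquad \sigma^2/(24L)<\eta\le\sigma^2/(12L).\tag{2}$$
For a fixed window, let $V_c^\pm$ be the expectation of $m_c^\pm$. The next three propositions hold w.o.p., simultaneously for all windows that are not skipped and all their dense axes $c$. The first says that one pair of weights suits every dense axis.

**Proposition 3.** For both classes, $\ \Omega(M_c/L)\le V_c^\pm/(w^\pm)^2\le 3M_c$.

The second says that the certified error is about the square root of the slab size.

**Proposition 4.** At every level, $r_k=\tilde O(\sqrt k)$.

The third says that nearly optimal patterns occupy few places. Its proof uses no information on the shape of the expected score, which may have plateaus or curved ridges of maximizers.

**Proposition 5.** Let $a,b\in\{0,\dots,n\}$ and let $t\ge1$ be an integer. The $c$-th coordinates of all $x\in[0,1]^q$ with $D_{a,b}(x)\ge\max D_{a,b}-t$ are covered by $2L$ intervals of length $\tilde O(t^2/M_c)$.

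For $t$ close to $r_k$, these intervals are only polylogarithmically longer than the intervals of level $k$. Hence few cells survive line 13.

### 4.3 The cost of exact mining

**Theorem 2.** *Fix $p$. On every $\sigma$-perturbed dataset, the complete algorithm computes the ROC front in time*
$$n\,\sigma^{-4p}\,(\log n)^{O(p^2)},$$
*both in expectation and with overwhelming probability.*

**Corollary 1.** On $\sigma$-perturbed datasets, within this time bound and with $O(n)$ evaluations of the measure, one finds an optimal pattern for any discriminant measure. The same holds for any quasi-convex measure, such as $\chi^2$, information gain or Gini gain. The measure may be chosen after seeing the data.

The corollary covers WRAcc, informedness, the F-score, bichromatic discrepancy [9] and the maximum box problem [10]. By conditioning on the clean sample, Theorem 2 also applies to samples from any distribution on $[0,1]^p\times\{+,-\}$ whose attributes are observed with independent Gaussian error of standard deviation $\sigma$.

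The dependence on the noise level has the right form.

**Theorem 3.** *Fix $0<\varepsilon\le1$ and assume the randomized Exponential Time Hypothesis. No algorithm computes the ROC front of $n^{-\varepsilon}$-perturbed datasets in expected time $f(p)\,n^{o(p)}$, for any computable $f$. In particular, no bound of the form $f(p)\,n^{O(1)}\sigma^{-o(p)}$ is possible.*

## 5 Discussion and Conclusion

For a fixed number of attributes, the hardness of exact subgroup discovery depends on finely placed values. With Gaussian noise of size $n^{-o(1)}$, all discriminant measures can be optimized together in almost linear time. With noise of size $n^{-\varepsilon}$, the exponent still grows with $p$ under the randomized Exponential Time Hypothesis.

The result is asymptotic and we report no experiments. The logarithmic factors are large, and the algorithm calls a decision procedure for polynomial inequalities, so it is not practical as written. It finds one pattern per point of the front, and does not address the specificity guarantee of [5], which concerns all relevant extents. It remains open whether the power of $\log n$ can be made linear in $p$. We also do not know whether similar bounds hold for unions of patterns or for decision trees of bounded size.

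## A Appendix - Proofs

### A.1 Proof of Proposition 1

Take the smallest box around the extent and move each bound outward by $\Delta/2$. The extent does not change, and each interval $[\alpha,\beta]$ now has length at least $\Delta$.

For each attribute, choose the largest $\ell\in\{\eta,\eta/2,\dots\}$ such that $i=\lfloor\alpha/\ell\rfloor$ and $j=\lfloor\beta/\ell\rfloor$ differ by at least $4$. Every $\ell\le\Delta/4$ qualifies, so $\ell\ge\min(\eta,\Delta/8)$. If $\ell<\eta$, the indices for $2\ell$ differ by at most $3$, so $j-i\le7$. Finally, $\alpha$ and $\beta$ lie in the middle thirds of the two sides, and the hull extends at most $2\ell+\Delta/2\le3$ beyond the data. □

### A.2 Proof of Proposition 2

We need two facts on polynomials. The Markov brothers' inequality states that $\|P'\|\le2L^2\|P\|$ on $[0,1]$ when $P$ has degree at most $L$. Every point of $[0,1]$ is within $1/(4L^2)$ of the grid of Sec. 3, so $\|P\|$ is at most twice the maximum of $|P|$ on that grid. Applying this to each variable gives the following.

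**(F1)** The norm on a box of a polynomial of degree at most $L$ in each of $q$ variables can be bounded within a factor $2^q$ in time $\tilde O(1)$.

**(F2)** On $[0,1]^q$ we have $\|\Pi F\|\le(4L)^q\|F\|$. Indeed, in one variable $\Pi$ is an orthogonal projection on $2L^2+1$ points, so its norm is at most $2\sqrt{2L^2+1}\le 4L$.

We now use induction on the number of variables. With no variable, $H$ is a number. Otherwise, let $\theta_0$ be the left end of the first interval of $Q$. Let $\theta_1<\dots<\theta_j$ be the first coordinates of the points that lie in this interval and exceed $\theta_0$, and let $\theta_{j+1}$ be its right end.

For $x=(\theta,y)\in Q$, take the largest $i\le j$ with $\theta_i\le\theta$. Write $(0,i]$ as a disjoint union of at most $\log_2(s+1)+1$ dyadic intervals $(e,f]$. Then
$$H(\theta,y)=H(\theta_0,y)+\sum_{(e,f]}\big[H(\theta_f,y)-H(\theta_e,y)\big]+\big[P(\theta_i,y)-P(\theta,y)\big].$$

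The first term and each term of the sum are instances with one variable fewer. They involve the points whose first coordinate lies in $(-\infty,\theta_0]$ or in $(\theta_e,\theta_f]$, respectively. Their norms are at most $2\|H\|_Q$.

The last term is a polynomial, and it equals $H(\theta,y)-H(\theta_i,y)$. By continuity, its norm for $\theta\in[\theta_i,\theta_{i+1}]$ is also at most $2\|H\|_Q$.

Bound every term that can occur, by induction or by (F1), and return $\log_2(s+1)+3$ times the largest bound. There are $O(s+1)$ terms, and each point takes part in $O(\log n)$ of them. Each variable therefore costs a factor $O(\log n)$, in both time and accuracy. □

### A.3 Proof of Theorem 1

Fix a window and write $D=D_{a,b}$ and $D^*=\max D$. Let $Q$ be a cell of level $k$ with lower corner $l$, and let $x\in Q$. Moving from $l$ to $x$ one axis at a time gives $|H^\pm(x)-H^\pm(l)|\le w^\pm(r_k-1)$. After rounding,
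$$\Big|est(Q)-\max_QD\Big|\le r_k .$$

By the property of relevant values, some cell of level $K$ contains a maximizer of $D$. A cell that contains a maximizer has $est\ge D^*-r_k$, and every cell has $est\le D^*+r_k$. Such a cell therefore survives line 13, and one of its parts again contains a maximizer. At level $1$, a relevant point of such a cell is a maximizer. Thus `Maximize` is exact. The same inequalities show that
$$\max_Q D\ge D^*-4r_k\quad\text{for every cell $Q$ that survives at level $k$.}\tag{3}$$

For each attainable $a\ge1$, lines 5–8 therefore record a pattern with the fewest negatives among those of the window that have at least $a$ positives.

Let $d$ be a front pattern with $pos(d)\ge1$. By Proposition 1, we may take $d$ in the middle of a window. That window is not skipped, because $d$ is not strictly dominated. Once the window has been treated, $S$ contains a pattern with the same counts as $d$. The only possible front pair without positives is $(0,0)$, which line 1 records.

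For the last claim, a pattern with more than $m$ positives is dominated by a front pattern with more than $m$ positives. The window of the latter has more than $m$ objects, so it has already been treated. □

### A.4 Proof of Proposition 3

We start with two lemmas, which are also used later. Assumption (2) is in force up to the end of A.6.

**Lemma 1.** *W.o.p., all attribute values lie in $[-L,L]$, and $\Delta\ge\Delta_0:=\exp(-\ln^{3/2}n)$. Moreover, for each class and every box of $\mathbb R^p$ with open or closed ends, the number $X$ of objects of that class in the box and its expectation $\mu$ satisfy*
$$|X-\mu|\le\sqrt{L\mu}+2L,\qquad\text{and hence}\qquad \mu/2-3L\le X\le2\mu+3L.\tag{4}$$

*Proof.* The first claim is a Gaussian tail bound. The second fails with probability at most $pn^2\Delta_0/\sigma$.

For a fixed box, Bernstein's inequality gives $|X-\mu|\le\sqrt{L\mu}+L$, except with probability $2e^{-L/2}$. Divide the line of each attribute into $n$ intervals, each containing one object in expectation. Apply the inequality to the at most $(n+1)^{2p}$ boxes of this grid. Any box lies between two grid boxes whose expectations are within $2p$ of its own, which gives (4) for large $n$. □

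On this event, all windows used by the algorithm belong to a deterministic family $\mathcal W$. It consists of the windows whose hull lies in $[-L-3,L+3]^p$ and whose frames have $\ell\ge\min(\eta,\Delta_0/8)$. Its size is $\exp(O(\ln^{3/2}n))=e^{o(L)}$.

**Lemma 2.** *In a window of $\mathcal W$, the density of each attribute value of each object varies by a factor at most $2$ on each side of that attribute. The expected class counts of a slab of length $\delta$ on axis $c$ are at most $2\delta V_c^\pm$. Those of its tube are at least $13^{1-p}\delta V_c^\pm/2$.*

*Proof.* On the hull, the logarithm of such a density has derivative at most $2L/\sigma^2$ in absolute value. Over a distance $4\ell\le4\eta$, it changes by at most $2/3<\ln2$. This proves the first claim. It also shows that the expected counts of the slab lie between $\delta V_c^\pm/2$ and $2\delta V_c^\pm$.

A side has length $3\ell$, so it is at most $6$ times as likely as the adjacent piece of the core of length $\ell$. The hull of a frame is thus at most $13$ times as likely as its core. Passing from a slab to its tube replaces the hull by the core on $p-1$ attributes, and the attributes of an object are independent. □

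**Proposition 3 proof.** Put $\kappa=13^{-p}$. By (4) and Lemma 2, for each class,
$$\text{tube count}\ge\kappa\delta V_c^\pm-3L,\qquad\text{slab count}\le4\delta V_c^\pm+3L.\tag{5}$$
On a dense axis, (4) also shows that $V_c^\pm$ is within a factor $3$ of $m_c^\pm$. In particular, $V_c^\pm\ge L^2/3$.

Suppose that two dense axes satisfy $V_c^+/V_c^-\ge L\,V_{c'}^+/V_{c'}^-$. Choose powers of two $\delta,\delta'$, the larger of which is $1/4$, such that
$$\sqrt L\le\frac{\delta'V_{c'}^-}{\delta V_c^-}<2\sqrt L .\qquad\text{Then}\qquad\frac{\delta V_c^+}{\delta'V_{c'}^+}\ge\frac{\sqrt L}2 .$$
Both numerators are at least $L^2/12$. If $\delta=1/4$, this is direct for $\delta V_c^+$, and follows for $\delta'V_{c'}^-$ from $\delta V_c^-\ge L^2/12$. The case $\delta'=1/4$ is symmetric. Since expectations are at most $n$, we also get $\delta,\delta'\ge1/n$. For large $n$ it follows that
$$\kappa\delta V_c^+-3L>4\delta'V_{c'}^++3L,\qquad\kappa\delta'V_{c'}^--3L>4\delta V_c^-+3L .$$
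By (5), the exchange test succeeds.

In a window that is not skipped, the ratios $V_c^+/V_c^-$ of all dense axes are therefore within a factor $L$ of each other. By the choice of the weights, $V_c^+/(w^+)^2$ and $V_c^-/(w^-)^2$ are within a constant factor of each other for $c=c_0$. Hence they are within a factor $O(L)$ for every dense $c$. Their sum lies between $M_c/6$ and $3M_c$, which proves the proposition. □

### A.5 Proof of Proposition 4

Fix a class and drop the sign. Let $\Phi$ be the standard Gaussian distribution function. The expectation of $N(x)$ is
$$E(x)=\sum_g\prod_{i=1}^p\Big[\Phi\Big(\frac{\beta_i-u^0_{g,i}}\sigma\Big)-\Phi\Big(\frac{\alpha_i-u^0_{g,i}}\sigma\Big)\Big],$$
where $g$ runs over the class. Each argument of $\Phi$ is an affine function of one coordinate of $x$, and ranges over an interval of length at most $3\eta/\sigma\le1$.

Fourier inversion gives $|\Phi^{(j)}|\le j!$. The Taylor polynomial of degree $L$ at the midpoint of that interval therefore has error at most $2^{-L-1}$. Substituting these polynomials yields a polynomial $T$, of degree at most $L$ in each variable, with $\|E-T\|\le2pn2^{-L}\le1$.

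Consider two patterns that differ only on axis $c$, by $\delta$. Their set difference is a box of $\mathbb R^p$, whose expected count is at most $2\delta V_c$ by Lemma 2. By (4), the function $F=N-T$ changes between them by at most
$$\sqrt{2L\delta V_c}+2L+2.\tag{6}$$

Since $\Pi T=T$, we have $H=F-\Pi F$. To control $\Pi F$, write $F=F_1+F_2$ with $F_1(x)=F(x[c\leftarrow0])$. The operator $\Pi$ acts on each variable separately and preserves constants, so $\Pi F_1$ does not depend on $x_c$. By (6) with $\delta\le1$ and by (F2), $\|\Pi F_2\|=\tilde O(\sqrt{V_c}+1)$. By the Markov brothers' inequality, $\Pi F$ changes by $\tilde O(\delta\sqrt{V_c}+1)$ between the two patterns.

Since $\delta\le\sqrt\delta$, the function $H$ changes by $\tilde O(\sqrt{\delta V_c}+1)$. At level $k$ we have $\delta\le1/J_c\le k/M_c$, so Proposition 3 gives $\delta V_c\le3kw^2$. The function (1) thus has norm $\tilde O(w\sqrt k)$, and Proposition 2 loses only a factor $\tilde O(1)$. □

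### A.6 Proof of Proposition 5

The proof reduces to one dimension. There we show that whenever a value is likely to come close to the current record, it is comparably likely to beat that record by a clear margin.

**Lemma 3.** *Let $w^+,w^-,t,J$ be positive integers. Draw $s^+$ positive and $s^-$ negative points independently and uniformly in $[0,1]$, where*
$$100\,LJ\,(tw^\pm)^2\le s^\pm\le n .$$
*Let $C^\pm(\theta)$ count the points of each class in $[0,\theta]$. Let $h(\theta,i,j)$ be defined for all integers $i,j$, be a step function of $\theta$, and satisfy*
$$h(\theta,\,i+w^+,\,j-w^-)=h(\theta,i,j)+1.\tag{7}$$
*Put $G(\theta)=h(\theta,C^+(\theta),C^-(\theta))$, and cut $[0,1]$ into $J$ equal blocks. Except with probability $n^{O(1)}e^{-\Omega(L)}$, at most $2L$ blocks contain a $\theta$ with $G(\theta)\ge\max G-t$.*

*Proof.* Replace the two samples by independent Poisson processes of intensities $s^\pm$. Conditioning on the totals $s^\pm$ restores the original law, and this event has probability at least $1/(9n)$. It is therefore enough to treat the Poisson processes.

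Call a block *good* if it contains a $\theta$ with $G(\theta)\ge\max G-t$. We show that at most $L$ blocks of each parity are good.

Fix a parity, and number its blocks $1,2,\dots$ from left to right. Condition on all points in these blocks and on all points before the first of them. For $j\ge2$, let $\xi_j=(\xi_j^+,\xi_j^-)$ count the points in the gap between blocks $j-1$ and $j$. These counts are independent Poisson variables with means $\lambda^\pm=s^\pm/J$. Let $Y_j$ be the maximum of $G$ on block $j$. It is determined by $\xi_2,\dots,\xi_j$. Put $R_j=\max_{i<j}Y_i$, which does not depend on $\xi_j$.

Call $\xi_j$ *typical* if $|\xi_j^\pm-\lambda^\pm|\le\sqrt{L\lambda^\pm}$ for both classes. All $\xi_j$ are typical, except with probability $4Je^{-L/3}$. Call step $j$

- a *tie* if $\xi_j$ is typical and $|Y_j-R_j|\le t$;
- a *breakaway* if $Y_j>R_j+t$.

Given the earlier steps, shift $\xi_j$ by $(2t+1)(w^+,-w^-)$. By (7), this raises $Y_j$ by exactly $2t+1$. The shift therefore maps the values of $\xi_j$ that give a tie injectively to values that give a breakaway.

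We now compare their probabilities. For one class, let $e=(2t+1)w\le3tw$ be the size of the shift, and put $\gamma=(\sqrt{L\lambda}+e)/\lambda$. Since $\lambda\ge100L(tw)^2$,
$$e\gamma\le0.3+0.09<1/2 .$$
All integers met while shifting a typical value lie in $[(1-\gamma)\lambda,(1+\gamma)\lambda]$. The Poisson probabilities of $i+1$ and $i$ have ratio $\lambda/(i+1)$. Each unit step, upward or downward, thus multiplies the probability by at least $1-\gamma$. The whole shift multiplies it by at least $(1-\gamma)^e\ge1/2$. Taking both classes into account,
$$\Pr[\text{breakaway}\mid\text{past}]\ \ge\ \tfrac14\Pr[\text{tie}\mid\text{past}].$$

Start at any step, and consider the process that equals $(5/4)^{\text{number of ties so far}}$ until the first breakaway and $0$ from then on. By the last inequality it is a supermartingale. Hence $L$ ties occur before a breakaway with probability at most $(4/5)^L$. A union bound over the starting step shows that, except with probability $J(4/5)^L$, there are never $L$ ties without a breakaway among them.

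Finally, let $j_1$ be the first good block. No later step is a breakaway, because $Y_j\le\max G\le Y_{j_1}+t\le R_j+t$. Every later good block has $Y_j\ge\max G-t\ge R_j-t$, so it is a tie. There are therefore fewer than $L$ later good blocks. □

**Proposition 5 proof.** Fix a window of $\mathcal W$ and an axis $c$ with $V_c^\pm\ge L^2/3$. Fix also $a,b\in\{0,\dots,n\}$ and $t,w^+,w^-\in\{1,\dots,n\}$. We take a union bound over all these choices at the end, which covers the data-dependent choices made by the algorithm.

Consider the attribute to which side $c$ belongs, and let $\pi_g$ be the probability that the value of object $g$ falls in this side. By Lemma 2, its density on the side is everywhere at least half its average there. We can therefore generate the value from a mixture: with probability $\pi_g/2$ it is uniform on the side, and otherwise it follows a residual law.

Call $g$ *free* if the uniform component is used and all its other attribute values lie in the cores. These events are independent over the objects. By Lemma 2, the expected number of free objects in each class is at least $13^{1-p}V_c^\pm/4\ge3\kappa V_c^\pm$. By Bernstein's inequality, their actual numbers satisfy $s^\pm\ge\kappa V_c^\pm$, except with probability $e^{-\Omega(L)}$.

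Condition on the set of free objects and on the values of all other objects. The coordinates $z_c$ of the free objects are then independent and uniform in $[0,1]$. These objects lie in the tube, so
$$N^\pm(x)=B^\pm(x)+C^\pm(x_c),$$
where the functions $B^\pm$ count the other objects and are now fixed. Define
$$h(\theta,i,j)=\max_{x:\ x_c=\theta}\ \min\Big(\frac{B^+(x)+i-a}{w^+},\ \frac{b-B^-(x)-j}{w^-}\Big).$$
This function satisfies (7), and $G(\theta)$ is the maximum of $D_{a,b}$ over $\{x:x_c=\theta\}$. Put
$$J_0=\min_\pm\frac{\kappa V_c^\pm}{100L(tw^\pm)^2}.$$
If $J_0\ge1$, Lemma 3 with $J=\lfloor J_0\rfloor$ covers the coordinates in question by $2L$ intervals of length at most $2/J_0$. If $J_0<1$, the single interval $[0,1]$ has length at most $2/J_0$. This second case also covers every $t>n$.

There are $e^{o(L)}$ choices in all, so w.o.p. the conclusion holds for all of them. For the weights and dense axes used by the algorithm, Proposition 3 gives $2/J_0=\tilde O(t^2/M_c)$. □

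### A.7 Proofs of Theorem 2 and Corollary 1

If $\sigma<1/n$, the exhaustive search already meets the bound. Otherwise one of the $O(\log n)$ interleaved runs satisfies (2). We bound its cost on the event that Lemma 1 and Propositions 3–5 hold.

**Windows.** A given attribute value lies in the hulls of $O((L/\eta)^2)$ frames with $\ell=\eta$. It lies in $O(1)$ hulls for each of the $O(L)$ smaller lengths. Each object thus belongs to $\tilde O(\sigma^{-4p})$ windows, and
$$\sum_{\text{windows}}m=\tilde O(n\sigma^{-4p}).\tag{8}$$
The non-empty windows and their objects are found within the same bound, by listing the windows of each object and sorting.

**Preparing a window.** A range tree [6] is built in time $\tilde O(m)$ and returns $N^\pm(x)$ in time $\tilde O(1)$. The polynomials $P^\pm$ then take time $\tilde O(1)$. At each level, an axis has $O(m)$ slabs, and they are disjoint. The relevant values and, by Proposition 2, all the $r_k$ therefore take time $\tilde O(m)$.

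**Evaluating a cell.** Renegar [19, Theorem 1.1] decides whether $j\ge2$ polynomial inequalities of degree at most $e\ge 2$ in $q$ real variables have a common solution, using $(je)^{O(q)}$ operations. For an integer $y$, the condition $est(Q)\ge y$ is such a system, with $j\le 2q+2$ and $e\le qL$. By (F2), $|est(Q)|=\tilde O(n)$. Binary search therefore computes $est(Q)$ in time $\tilde O(1)$.

**Counting cells.** There are at most $(L^2+1)^q$ cells of level $K$. By (3) and Proposition 4, a cell that survives at level $k$ contains a point whose score is within $t=\lceil4r_k\rceil=\tilde O(\sqrt k)$ of the maximum.

On a dense axis, the interval of such a cell must meet one of the $2L$ intervals of Proposition 5. Since $J_c=\max(1,M_c/k)$, this leaves $\tilde O(1+t^2/k)=\tilde O(1)$ possibilities. A sparse axis has at most $L^2+1$ possibilities. Hence at most $\tilde O(1)^q=(\log n)^{O(p^2)}$ cells survive at each of the $O(\log n)$ levels.

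**The last level.** Consider the class whose weight is $1$. In a slab of level $1$ on a dense axis, its expected count is at most $2V_c/M_c\le6$, by Lemma 2 and Proposition 3. By (4), its actual count is $O(L)$. A cell of level $1$ thus has $O(L)^q$ relevant points.

Altogether, one call to `Maximize` takes time $(\log n)^{O(p^2)}$. A window makes at most $2m+1$ calls, so (8) gives the stated bound w.o.p. On the remaining event, of probability $n^{-\omega(1)}$, the exhaustive search stops the algorithm in polynomial time. This gives the bound in expectation. □

For Corollary 1, evaluate a discriminant measure on the at most $n+1$ pairs of the front. A quasi-convex measure attains its maximum at a vertex of the convex hull of all attainable pairs. Each vertex is the unique maximizer of a linear function with two non-zero coefficients. If the coefficients have the same sign, the vertex corresponds to the empty or the full extent. Otherwise it lies on the front, or on the front obtained by exchanging the labels. Two runs therefore suffice. □

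### A.8 Proof of Theorem 3

Giannopoulos et al. [12, Lemma 1 of the arXiv version] turn a graph on $v$ vertices and an integer $k$ into $s=O(k^2v^2)$ red and blue points in $\mathbb R^{2k}$, with $s\ge k$. The graph has a $k$-clique exactly when some box contains $k+1$ blue points and no red point. By [8], an algorithm for $k$-clique with running time $f(k)v^{o(k)}$ refutes the Exponential Time Hypothesis. The same reduction applies to bounded-error algorithms and the randomized hypothesis. It remains to make the instance robust to noise.

Map each point $u$ to $(u,-u)$, so that $p=4k$. In each coordinate, replace a value by its rank $\rho\in\{1,\dots,s\}$ among the distinct values. Then give it the value $2\rho/(2s)$ if the point is blue, and $(2\rho-1)/(2s)$ if it is red. Blue points are positive and red points are negative. Put $n=\lceil s^{2/\varepsilon}\rceil$, and add $n-s>s$ positive *anchors* at the origin.

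Perturb this dataset with $\sigma=n^{-\varepsilon}\le s^{-2}$. With probability $1-o(1)$, every value moves by less than $1/(4s)$, so all strict inequalities between values are preserved.

The anchors alone fit in a box without negatives. A box without negatives that covers the most positives therefore covers more than $s$ objects, and so covers an anchor. A box that covers an anchor and a set $A$ of blue points also covers every red point of the original bounding box of $A$. Conversely, the smallest box that covers $A$ and all anchors covers no other red point.

The largest number of positives in a pattern without negatives is thus $n-s$ plus the optimum of the original instance. This number can be read from the ROC front. An algorithm with expected time $f(p)n^{o(p)}$, stopped after ten times that bound, would decide $k$-clique with bounded error in time $f'(k)v^{o(k)}$. □
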